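\documentclass[onecolumn,journal,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bs}[1]{\mathbf{#1}}
\newcommand{\win}{\operatorname{win}}
\newcommand{\VE}{\mathit{View}_E}

\title{A Short Proof of the Secret-Key Lower Bound\\
for a Pair of Independent Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits secret key establishment against a passive eavesdropper when
Alice and Bob each have a finite-alphabet memoryless broadcast channel to the
other, and the two channels are independent. We give a short proof of the lower
bound of Ahmadi and Safavi-Naini on the secret-key capacity of this setup, in its
full generality. Bob selects a word by a race of exponential random variables,
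Alice recovers it by running the same race with different weights, and both hash
it. The analysis needs no covering lemma, no packing lemma and no decoder for the
eavesdropper. It also shows that, at every positive rate below the bound, the
error probability and the total leakage can be made exponentially small.
\end{abstract}

\section{Introduction}
In Secret Key Establishment (SKE), Alice and Bob try to agree on a random value
about which an eavesdropper, Eve, knows almost nothing. When Eve's computing power
is unlimited, their advantage has to come from a physical resource. Wyner
\cite{Wy75} showed that channel noise is such a resource, and Csisz\'ar and
K\"orner \cite{Cs78} determined how much secrecy a Discrete Memoryless Broadcast
Channel (DMBC) provides. Maurer \cite{Ma93} and Ahlswede and Csisz\'ar \cite{Ah93}
obtained keys from correlated observations and public discussion.

Later work combined the two resources. Khisti, Diggavi and Wornell \cite{Kh12} and
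Prabhakaran, Eswaran and Ramchandran \cite{Pr12} gave achievable key rates for
correlated sources together with a one-way DMBC. Bassi, Piantanida and Shamai
\cite{Ba16} improved these rates with a two-layer description of the source. Bunin
et al.\ \cite{Bu20} extended the results of \cite{Pr12} for channels with state,
and proved semantic security.

Ahmadi and Safavi-Naini \cite{AS10} studied the \emph{2DMBC} setup, in which the
only resources are two independent DMBCs, one in each direction. Their main theorem
is a lower bound on the secret-key capacity, reached in two rounds. The first round
creates correlated observations, and the second reconciles them while adding
secrecy of its own. As they point out, the bound can also be obtained from the
protocols for sources and channels.

\subsection{Our work}
We give a new proof of this lower bound, \cite[Theorem 1]{AS10}, for all
finite-alphabet 2DMBCs and all admissible auxiliary variables. Apart from basic
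properties of entropy and Jensen's inequality, it relies only on Hoeffding's
inequality. It has two parts.

\subsubsection{Agreement}
Every possible word receives a public exponential random variable. A race among
these variables lets Bob sample a word whose joint distribution with the channel
variables is \emph{exactly} the intended product distribution. Alice finds the word
in a single step, and her error probability is bounded by one sum of weights.

\subsubsection{Secrecy}
A three-line computation (Lemma~\ref{lem:post}) bounds the posterior probability
that Eve assigns to Bob's word. It covers both channels at once and holds for
\emph{every} value of the public randomness, so the code needs no special property.
Hashing then gives uniformity and secrecy together.

The bound itself is not new. We do not revisit the upper bound or the degraded case
of \cite{AS10}, and we do not claim the larger regions of \cite{Pr12,Ba16,Bu20}.

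\subsection{Discussion}
\subsubsection{Comparison with earlier proofs}
The proof in \cite{AS10} builds a quantization codebook, bins it, and sends the bin
index with a superposition code. Alice decodes in two stages. For secrecy, the
entropies of several indices are estimated, and a further decoder is built for Eve
by means of an equipartition theorem for two-part sequences. The proof in
\cite{Kh12} also combines three codebooks with a decoder for Eve, and the one in
\cite{Pr12} splits into cases. The argument of \cite{Bu20} avoids equivocation
estimates. Even when reduced to the present problem, however, it uses a
soft-covering lemma to replace the true distribution by an ideal one, a packing
argument for decoding, and soft covering again for secrecy.

Here there is no quantization codebook, no bin index to transmit, and no
approximation of one distribution by another. What remains of superposition coding
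is one list of words, which enters the analysis only through its length.

\subsubsection{Origin of the tools}
Sampling by a race is the exponential functional representation of Li and El Gamal
\cite{LE18}. Lemma~\ref{lem:race} is a weak finite form of the Poisson matching
lemma of Li and Anantharam \cite{LA21}, and our encoder and decoder are modeled on
their scheme for channels with state. The closest work in method is that of
Hentil\"a, Shkel and Koivunen \cite{HSK24}, who apply Poisson matching to key
generation with rate-limited communication. Lemma~\ref{lem:hash} is privacy
amplification \cite{BBCM95}, proved by Jensen's inequality as in \cite{Ha11,TV15}.
Lemma~\ref{lem:post} is a change of measure in the spirit of the max-information
bound of \cite{TV15}. From \cite{Pr12} we take the treatment of the source and
channel auxiliaries as one word, and the removal of the positive part. Our
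contribution is to combine these tools so that a race and a posterior estimate prove
the whole bound. All three lemmas are proved below.

\subsubsection{Weak and strong secrecy}
The definition in \cite{AS10} asks only that Eve learn a vanishing fraction of the
key. For vanishing total leakage, that paper refers to the separate argument of
Maurer and Wolf \cite{Ma00}. Our proof gives the stronger property directly.

\subsection{Notation}
Logarithms are to base 2. We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$, and
$\ind\{\cdot\}$ for an indicator. Random variables (RVs) are in uppercase, their
values in lowercase, and sequences in boldface. A Markov chain is written
$X\leftrightarrow Y\leftrightarrow Z$.

\subsection{Paper organization}
Section~\ref{sec:def} recalls the model. Section~\ref{sec:lower} states the bound
and outlines the protocol, and Section~\ref{sec:concl} concludes. The proof is in
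Appendices~\ref{app:main} and~\ref{app:race}. Appendix~\ref{app:conv} checks that
the bound does not depend on two conventions of the model.

\section{Preliminaries and Definitions}\label{sec:def}
A 2DMBC consists of two independent memoryless channels over finite alphabets. On
the forward channel $P_{Y_f,Z_f|X_f}$, Alice sends $X_f$, Bob receives $Y_f$, and
Eve receives $Z_f$. On the backward channel $P_{Y_b,Z_b|X_b}$, Bob sends $X_b$,
Alice receives $Y_b$, and Eve receives $Z_b$.

In an SKE protocol the parties take turns to transmit, and each may use private
randomness. At the end, one of them outputs a key $S$ and the other an estimate
$\hat S$. Eve knows the protocol, and $\VE$ denotes everything she has received.

\begin{definition}[\cite{AS10}]\label{def:secure}
A protocol that makes $N$ channel uses in total is \emph{$(R,\delta)$-secure} if
\begin{equation}\label{eq:secure}
\frac{H(S)}{N}>R-\delta,\qquad \Pr(\hat S\ne S)<\delta,\qquad
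\frac{H(S|\VE)}{H(S)}>1-\delta .
\end{equation}
\end{definition}

\begin{definition}[\cite{AS10}]
The \emph{secret-key capacity} $C^{2DMBC}_{sk}$ is the largest $R\ge0$ for which
$(R,\delta)$-secure protocols exist for all $\delta>0$.
\end{definition}

\section{The Secret-Key Capacity: Lower Bound}\label{sec:lower}
Choose input distributions for the two channels, and finite-valued auxiliary RVs
such that
\begin{equation}\label{eq:markov}
V_f\leftrightarrow Y_f\leftrightarrow(X_f,Z_f),\qquad
W_{2,b}\leftrightarrow W_{1,b}\leftrightarrow X_b\leftrightarrow(Y_b,Z_b),
\end{equation}
the RVs in the first chain being independent of those in the second. Put
\begin{align*}
R^A_{s1}&=I(V_f;X_f)-I(V_f;Z_f),\\
R^A_{s2}&=I(W_{1,b};Y_b|W_{2,b})-I(W_{1,b};Z_b|W_{2,b}),
\end{align*}
and
\begin{equation}\label{eq:LA}
L_A=\sup\left\{\frac{n_fR^A_{s1}+n_b[R^A_{s2}]_+}{n_f+n_b}\ :\
n_fI(V_f;Y_f|X_f)<n_bI(W_{1,b};Y_b)\right\}.
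\end{equation}
The supremum is over all these choices and all integers $n_f,n_b\ge0$. Define $L_B$
by exchanging the subscripts $f$ and $b$ throughout.\footnote{In \cite{AS10} the
last term of $R^B_{s1}$ is printed as $I(V_b;Z_f)$. That paper obtains $L_B$ from
$L_A$ by symmetry, so we read it as $I(V_b;Z_b)$.}

\begin{theorem}\label{thm:main}
For every 2DMBC,
\[
C^{2DMBC}_{sk}\ge\max\{L_A,L_B\}.
\]
More precisely, fix a choice that satisfies the constraint in (\ref{eq:LA}), and let
$0<r'<n_fR^A_{s1}+n_b[R^A_{s2}]_+$. There is a $\gamma>0$ such that, for all large
$k$, some two-round protocol with $kn_f$ forward and $kn_b$ backward channel uses
produces a key $S\in[K]$ with $K\ge2^{kr'}$ and
\begin{equation}\label{eq:strong}
\Pr(\hat S\ne S)+\big(\log K-H(S|\VE)\big)\le2^{-\gamma k}.
\end{equation}
The same holds with $f$ and $b$ exchanged.
\end{theorem}
\emph{Proof}: Appendix~\ref{app:main}.

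As an informal guide, take $V_f=Y_f$, $W_{1,b}=X_b$ and $W_{2,b}$ constant. Alice
sends an i.i.d.\ sequence. Bob forms a word $C=(B,\bs Y_f,\bs X_b)$, where $B$ is a
private uniform index and the race supplies $\bs X_b$, and he sends $\bs X_b$. Alice
can recover $C$ when $B$ has slightly fewer than
\[
k\,[\,n_bI(X_b;Y_b)-n_fH(Y_f|X_f)\,]
\]
bits, so $B$ takes up the slack in the constraint. Before the second round, Eve
lacks these bits and $kn_fH(Y_f|Z_f)$ more. The second round tells her at most about
$kn_bI(X_b;Z_b)$ bits. What remains is $k(n_fR^A_{s1}+n_bR^A_{s2})$, and hashing $C$
extracts it. In the general case Bob takes his $W_{2,b}$-sequence from a public
list. Naming its position in the list costs about $kn_bI(W_{2,b};Y_b)$ bits, after
which the second round reveals at most about $kn_bI(W_{1,b};Z_b|W_{2,b})$ bits.

\section{Conclusion}\label{sec:concl}
We proved the lower bound of \cite{AS10} with one race, one posterior estimate and
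one hash function. Since Bob's word has exactly the intended distribution, the only
asymptotic step is the concentration of three sums of i.i.d.\ terms. The same
argument gives a nearly uniform key with exponentially small error and leakage.

\appendices

\section{Proof of Theorem~\ref{thm:main}, the lower bound}\label{app:main}
Let $(T_c)$ be independent exponential RVs of mean 1, called \emph{clocks}, indexed
by a finite set. For a nonnegative weight function $p$ on this set, let $\win(p)$ be
the index $c$ that maximizes $p(c)/T_c$, with ties broken in a fixed order.

\begin{lemma}\label{lem:race}
Let $p$ be a probability distribution and $q$ a nonnegative weight function. Then
$\win(p)$ has distribution $p$, and whenever $p(c),q(c)>0$,
\[
\Pr\big(\win(q)\ne c\ \big|\ \win(p)=c\big)\le\frac{p(c)}{q(c)}\sum_dq(d).
\]
\end{lemma}
\emph{Proof}: Appendix~\ref{app:race}.
\medskip

By symmetry it is enough to treat $L_A$. Fix a choice that satisfies the constraint
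in (\ref{eq:LA}), and write $V,W,U$ for $V_f,W_{1,b},W_{2,b}$. If $R^A_{s2}<0$,
replace $U$ by $W$. This preserves (\ref{eq:markov}) and the constraint, and makes
$R^A_{s2}=0$. Hence we may drop the positive part. Define
\begin{align*}
\mu&=n_bI(W;Y_b)-n_fI(V;Y_f|X_f),\\
\lambda&=n_bI(U;Y_b),\\
\nu&=n_fI(V;Y_f|Z_f)-n_bI(W;Z_b|U).
\end{align*}
The constraint says that $\mu>0$. By (\ref{eq:markov}) we have
$I(V;Y_f|Z_f)-I(V;Y_f|X_f)=R^A_{s1}$ and $I(W;Y_b)-I(U;Y_b)=I(W;Y_b|U)$. Therefore
\[
r:=n_fR^A_{s1}+n_bR^A_{s2}=\mu-\lambda+\nu .
\]
There is nothing to prove unless $r>0$. Given $0<r'<r$, fix
$0<\epsilon<\min\{\mu,r-r'\}/5$ and set
\[
M=\lceil2^{k(\mu-2\epsilon)}\rceil,\qquad
L=\lceil2^{k(\lambda+\epsilon)}\rceil,\qquad
K=\lceil2^{k(r-5\epsilon)}\rceil .
\]
All three exponents are positive, so each rounding costs at most a factor of 2.

The sequences $\bs X_f,\bs Y_f,\bs Z_f,\bs V$ have length $kn_f$, and
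$\bs U,\bs W,\bs Y_b,\bs Z_b$ have length $kn_b$. The letter $P$ always denotes the
memoryless extension of the chosen distribution,
\begin{equation}\label{eq:P}
P(\bs x_f,\bs y_f,\bs z_f)\,P(\bs v|\bs y_f)\,P(\bs u)\,P(\bs w|\bs u)\,
P(\bs y_b,\bs z_b|\bs w),
\end{equation}
or one of its marginals or conditionals. Consider the three ratios
\[
\rho_1=\frac{P(\bs V|\bs Y_f)\,P(\bs Y_b)}{P(\bs V|\bs X_f)\,P(\bs Y_b|\bs W)},\qquad
\rho_2=\frac{P(\bs Y_b|\bs U)}{P(\bs Y_b)},\qquad
\rho_3=\frac{P(\bs V|\bs Y_f)\,P(\bs Z_b|\bs U)}{P(\bs V|\bs Z_f)\,P(\bs Z_b|\bs W)} .
\]
Under (\ref{eq:P}), the logarithm of each is a sum of $k$ i.i.d.\ terms that take
finitely many values. By (\ref{eq:markov}), the terms have means $-\mu$, $\lambda$
and $\nu$, respectively. Hoeffding's inequality \cite{Ho63} states that a sum of $k$
i.i.d.\ terms, each in an interval of length $\ell$, differs from its mean by more
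than $k\epsilon$ with probability at most $2e^{-2k\epsilon^2/\ell^2}$. So the event
\[
G=\big\{\rho_1\le2^{-k(\mu-\epsilon)},\ \ \rho_2\le2^{k(\lambda+\epsilon)},\ \
\rho_3\ge2^{k(\nu-\epsilon)}\big\}
\]
fails under (\ref{eq:P}) with a probability $\theta_k$ that is exponentially small
in $k$.

A \emph{word} is a tuple $c=(i,j,\bs v,\bs w)$ with $i\in[M]$ and $j\in[L]$. The
protocol uses three independent public objects, which are random for now and will be
fixed at the end:
\begin{enumerate}
\item[(i)] a list $\bs U_1,\dots,\bs U_L$, drawn independently from $P(\bs u)$;
\item[(ii)] a clock $T_c$ for every word $c$;
\item[(iii)] a uniformly random function $g$ from words to $[K]$.
\end{enumerate}
We write $\Omega$ for the list and the clocks together.
\medskip

\noindent\textbf{Encoding.} Alice draws $\bs X_f$ from $P(\bs x_f)$ and sends it.
Bob receives $\bs Y_f$, draws a private uniform $B\in[M]$, and computes
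$C=(B,J,\bs V,\bs W)=\win(p)$, where
\[
p(i,j,\bs v,\bs w)=\ind\{i=B\}\,\frac1L\,P(\bs v|\bs Y_f)\,P(\bs w|\bs U_j).
\]
He passes $\bs W$ through the memoryless channel $P_{X_b|W}$ and sends the result.
\medskip

\noindent\textbf{Decoding.} Alice receives $\bs Y_b$ and computes
$\hat C=\win(q)$, where
\[
q(i,j,\bs v,\bs w)=P(\bs v|\bs X_f)\,P(\bs w|\bs U_j)\,
\frac{P(\bs Y_b|\bs w)}{P(\bs Y_b)} .
\]

\noindent\textbf{Key Derivation.} Bob outputs $S=g(C)$, and Alice outputs
$\hat S=g(\hat C)$.
\medskip

Let $D=(\bs U_1,\dots,\bs U_L,B,\bs X_f,\bs Y_f,\bs Z_f)$. It determines $p$ and is
independent of the clocks. By Lemma~\ref{lem:race}, $C$ has distribution $p$ given
$D$. In particular, $J$ is uniform and independent of $D$. Putting $\bs U=\bs U_J$,
we obtain the following fact.
\begin{quote}
$(*)$ The tuple $(\bs X_f,\bs Y_f,\bs Z_f,\bs V,\bs U,\bs W,\bs Y_b,\bs Z_b)$ has
exactly the distribution (\ref{eq:P}). Given this tuple and $J$, each $\bs U_j$ with
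$j\ne J$ has distribution $P(\bs u)$.
\end{quote}
Thus $G$ fails with probability $\theta_k$ in the protocol too. Also, $q(C)$ and all
the factors of $\rho_1,\rho_2,\rho_3$ are almost surely positive.
\medskip

\noindent\textbf{Reliability Analysis.}
Condition on $(D,C,\bs Y_b,\bs Z_b)$, which fixes $p$ and $q$. The backward outputs
are generated from $\bs W$ with fresh noise, so the only condition this places on
the clocks is $\win(p)=C$. By Lemma~\ref{lem:race}, the conditional probability that
$\hat C\ne C$ is at most
\[
\frac{p(C)}{q(C)}\sum_cq(c)
=\frac{\rho_1}{L}\cdot M\sum_{j=1}^L\frac{P(\bs Y_b|\bs U_j)}{P(\bs Y_b)} .
\]
The term $j=J$ equals $\rho_2$. By $(*)$, every other term has mean 1 given the
tuple and $J$. Averaging over the unused list entries therefore gives the bound
$M\rho_1(\rho_2+L-1)/L$. On $G$ this is at most $2M\rho_1\le4\cdot2^{-k\epsilon}$.
Hence
\begin{equation}\label{eq:rel}
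\Pr(\hat S\ne S)\le\theta_k+4\cdot2^{-k\epsilon}.
\end{equation}

\noindent\textbf{Uniformity and Secrecy Analysis.}
Eve observes $\bs Z=(\bs Z_f,\bs Z_b)$. Let
$\pi(c|\bs z)=\Pr(C=c\mid\bs Z=\bs z,\Omega)$ be her posterior distribution of Bob's
word, chosen arbitrarily when $\bs z$ has probability zero. The first lemma shows
that this posterior is small at the true word. The second turns that into a bound on
the key.

\begin{lemma}\label{lem:post}
For every value of $\Omega$, we have
$\E[\,\pi(C|\bs Z)\,\rho_3\mid\Omega\,]\le L/M$.
\end{lemma}
\begin{IEEEproof}
Fix $\Omega$, with list $\bs u_1,\dots,\bs u_L$. For $c=(i,j,\bs v,\bs w)$, the event
$C=c$ forces $B=i$, and $B$ is independent of the first round. Hence
\[
\Pr(C=c,\ \bs Y_f=\bs y_f,\ \bs Z=\bs z\mid\Omega)
\le\frac1M\,P(\bs y_f,\bs z_f)\,P(\bs z_b|\bs w).
\]
Multiply by $\pi(c|\bs z)\rho_3$ and sum over the outcomes of positive probability.
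The factor $P(\bs z_b|\bs w)$ cancels. Extending the sum to all $(\bs z,c)$ with
$P(\bs v,\bs z_f)>0$ and all $\bs y_f$, we get
\begin{align*}
M\,\E[\,\pi(C|\bs Z)\rho_3\mid\Omega\,]
&\le\sum_{\bs z,c}\pi(c|\bs z)\,P(\bs z_b|\bs u_j)
  \sum_{\bs y_f}\frac{P(\bs y_f,\bs z_f)P(\bs v|\bs y_f)}{P(\bs v|\bs z_f)}\\
&\stackrel{(a)}{=}\sum_{\bs z,c}\pi(c|\bs z)\,P(\bs z_b|\bs u_j)\,P(\bs z_f)\\
&\stackrel{(b)}{\le}\sum_{\bs z}P(\bs z_f)\sum_{l=1}^LP(\bs z_b|\bs u_l)=L .
\end{align*}
Step (a) uses $V\leftrightarrow Y_f\leftrightarrow Z_f$. Step (b) bounds
$P(\bs z_b|\bs u_j)$ by the sum over the whole list, and then uses
$\sum_c\pi(c|\bs z)=1$.
\end{IEEEproof}

\begin{lemma}\label{lem:hash}
$\log K-H(S|\bs Z,\Omega,g)\le\E\log\big(1+K\pi(C|\bs Z)\big)$.
\end{lemma}
\begin{IEEEproof}
The function $g$ is independent of $(C,\bs Z,\Omega)$, so the left side equals
\[
\E\log\Big(K\sum_c\pi(c|\bs Z)\,\ind\{g(c)=g(C)\}\Big).
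\]
For $c\ne C$, the indicator has mean $1/K$ over $g$. Apply Jensen's inequality to
the average over $g$.
\end{IEEEproof}
\medskip

Outside $G$, bound the logarithm in Lemma~\ref{lem:hash} by $\log(2K)$. On $G$, use
$\log(1+x)\le2x$ and $1\le2^{-k(\nu-\epsilon)}\rho_3$. Lemma~\ref{lem:post} and
$r=\mu-\lambda+\nu$ then give
\begin{equation}\label{eq:sec}
\log K-H(S|\bs Z,\Omega,g)
\le\theta_k\log(2K)+2\cdot2^{-k(\nu-\epsilon)}\,\frac{KL}{M}
\le\theta_k\log(2K)+8\cdot2^{-k\epsilon}.
\end{equation}

\noindent\textbf{Fixing the Public Objects.}
By (\ref{eq:rel}) and (\ref{eq:sec}), the average of the left side of
(\ref{eq:strong}) over $(\Omega,g)$ is at most
\[
\xi_k=\theta_k\log(4K)+12\cdot2^{-k\epsilon}.
\]
This is exponentially small, because $\log K=O(k)$. Fix a value of $(\Omega,g)$ that
does at least as well as the average, and make it part of the protocol. No shared
randomness remains, and (\ref{eq:strong}) holds for some $\gamma>0$ and all large
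$k$.

Both terms in (\ref{eq:strong}) are nonnegative, so $\Pr(\hat S\ne S)\le\xi_k$ and
\[
\log K-\xi_k\le H(S|\VE)\le H(S)\le\log K .
\]
Since $\log K\ge kr'$, the conditions (\ref{eq:secure}) hold with $R=r'/(n_f+n_b)$,
for any $\delta>0$ and all large $k$. Letting $r'\uparrow r$ and taking the supremum
proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:race}, the exponential race}\label{app:race}
Let $p(c)>0$. Given $T_c=t$, and apart from ties of probability zero, $\win(p)=c$
holds exactly when $T_d>t\,p(d)/p(c)$ for all $d\ne c$. On the event $\win(p)=c$,
the clock $T_c$ therefore has density
\[
e^{-t}\prod_{d\ne c}e^{-tp(d)/p(c)}=e^{-t/p(c)} .
\]
Its integral is $p(c)$, which proves the first claim. It also shows that
$\E[T_c\mid\win(p)=c]=p(c)$.

Now condition on $\win(p)=c$ and $T_c=t$. Each other clock is then a mean-1
exponential RV conditioned to exceed a threshold. By memorylessness, it is at most
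$s$ with probability at most $1-e^{-s}\le s$. The event $\win(q)\ne c$ requires
$T_d\le t\,q(d)/q(c)$ for some $d\ne c$, so it has probability at most
$t\sum_dq(d)/q(c)$. Averaging over $t$ proves the second claim.\hfill$\blacksquare$

\section{Two conventions of the model}\label{app:conv}
\emph{Auxiliary alphabets.} Allowing infinite auxiliary alphabets does not increase
$L_A$. By (\ref{eq:markov}), every quantity in (\ref{eq:LA}) is built from mutual
informations between one of $V,U,W$ and a finite-valued channel variable. Each of
these is finite and is the supremum over finite quantizations of the auxiliary
\cite[Sec.~8.5]{Co06}. Take fine quantizations $V',U',W'$ and use the auxiliaries
$V'$, $U'$ and $(U',W')$. They satisfy (\ref{eq:markov}), keep the strict
constraint, and approximate the rate as closely as desired.

\emph{Keys computed from transmitted and received symbols only.} As in the protocol
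of \cite{AS10}, Bob's key depends on his private index $B$. One may insist that it
be a function of $(\bs Y_f,\bs X_b)$ alone. In that case, let him output the most
likely value $S'$ of $S$ given this pair. Given the same pair, Alice's view
$(\bs X_f,\bs Y_b)$ is independent of $S$. Hence
$\Pr(S'\ne S)\le\Pr(\hat S\ne S)\le\xi_k$, and $\Pr(\hat S\ne S')\le2\xi_k$.
Moreover $H(S'|\VE)\ge H(S|\VE)-H(S|S')$, and $H(S|S')$ is exponentially small by
Fano's inequality. So Theorem~\ref{thm:main} holds for $S'$ as well.

\end{document}
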